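\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}

\title[Empirical two-sample $U$-statistics: a short proof]{A short proof of the convergence of empirical two-sample $U$-statistics with $\beta$-mixing data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
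We give a short proof of the theorem of Dehling, Giraudo and Sharipov on the convergence in Skorohod spaces of the two-sample empirical $U$-process of a $\beta$-mixing sequence. One elementary moment bound controls both parts of Hoeffding's decomposition, and the $\alpha$-mixing assumption of the original theorem is not needed. The argument also covers the empirically centered process, whose limiting covariance we correct.
\end{abstract}

\maketitle

\section{Introduction and main results}

Let $(X_i)_{i\in\Z}$ be a strictly stationary real sequence and let $g\colon\R^2\to\R$ be measurable. To test for a change in $X_1,\dots,X_n$, one can cut the sample after time $[nt]$ and examine the values $g(X_i,X_j)$ with $i$ and $j$ on opposite sides of the cut. For $g(x,y)=x-y$, the proportion of non-positive values gives the Wilcoxon change-point test, and their median gives the Hodges--Lehmann test of Dehling, Fried and Wendler \cite{DFW}. The fluctuations of the empirical distribution of these values are described by the two-sample empirical $U$-process
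\begin{equation}\label{eq:en}
e_n(s,t)=\frac1{n^{3/2}}\sum_{i=1}^{[nt]}\sum_{j=[nt]+1}^n
\big(\ind{g(X_i,X_j)\le s}-\PP\{g(X_i,X_j)\le s\}\big),
\end{equation}
where $s\in\R$ and $0\le t\le1$.

Each of the two parameters was first studied separately. For a fixed kernel, convergence in $t$ is due to Cs\"org\H{o} and Horv\'ath \cite{CH88} for independent data, and to Dehling, Fried, Garc\'ia and Wendler \cite{DFGW} for functionals of absolutely regular sequences. The one-sample empirical $U$-process, indexed by $s$ alone, goes back to Serfling \cite{Serfling}. It was treated under dependence by Arcones and Yu \cite{AY} and by Borovkova, Burton and Dehling \cite{BBD}.

Convergence in both parameters was proved by Dehling, Giraudo and Sharipov \cite{DGS}, and theirs is the only proof we know of. For the linear part of Hoeffding's decomposition they use a central limit theorem for mixing arrays, a Rosenthal-type inequality of order larger than four, and the criterion of Davydov and Zitikis \cite{DZ}. For the degenerate part they use a maximal inequality for one-sample $U$-statistics, time reversal and coupling. Among later results, the theorem of Dedecker, Kroll, Merlev\`ede and Wendler \cite{DKMW} on sequential empirical processes bears on the linear part only, and Giraudo \cite{Giraudo} treats one-sample $U$-statistics with a fixed kernel.

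The proof given here needs none of these tools. All moment estimates come from one bound on functions of four observations, Lemma~\ref{lem:four}. The only facts on mixing that we quote are the total variation form of the $\beta$-coefficient and Ibragimov's central limit theorem for bounded variables, both stated in the appendix. Two observations make this possible. First, the linear part is Lipschitz in $s$, so fourth moments suffice for tightness if the grid is refined faster in $t$ than in $s$. Second, the degenerate part is so small that a one-line telescoping bound can replace the maximal inequality.

The individual devices are classical. Lemma~\ref{lem:four} is a form of the counting argument of Yoshihara \cite{Yoshihara}; see also \cite{Arcones}, and \cite[Proposition~5.2]{Giraudo} for increments. The chaining is Kolmogorov's, with unequal exponents as in \cite[Section~1.4]{Kunita}, and the telescoping bound is a discrete version of Agmon's inequality. The use of Hoeffding's decomposition, and of monotonicity to discretize $s$ in the degenerate part, follows \cite{DGS}.

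For two $\sigma$-algebras $\mathcal A$ and $\mathcal B$, put
\[
\beta(\mathcal A,\mathcal B)=\frac12\sup\sum_{i,j}
|\PP(A_i\cap B_j)-\PP(A_i)\PP(B_j)|,
\]
with the supremum taken over finite partitions $(A_i)\subset\mathcal A$ and $(B_j)\subset\mathcal B$ of the sample space. The mixing coefficients of the sequence are $\beta(0)=1$ and
\[
\beta(k)=\sup_{\ell\ge1}\beta\big(\sigma(X_1,\dots,X_\ell),\sigma(X_j,\ j\ge\ell+k)\big),\qquad k\ge1.
\]

\subsection{Convergence in the Skorohod spaces $D([-R,R]\times[0,1])$}

Write
\[
F_{1,s}(x)=\PP\{g(x,X_1)\le s\},\qquad F_{2,s}(y)=\PP\{g(X_1,y)\le s\},
\]
and, for $p,q\in\{1,2\}$,
\[
C_{p,q}(s,s')=\sum_{k\in\Z}\Cov\big(F_{p,s}(X_0),F_{q,s'}(X_k)\big).
\]

\begin{Theorem}\label{thm:main}
Assume that, for some finite $M$,
\begin{enumerate}[label=\textup{(A.\arabic*)}]
\item\label{A1} $g(x,X_1)$ has a density bounded by $M$ for every $x\in\R$;
\item\label{A2} $g(X_1,y)$ has a density bounded by $M$ for every $y\in\R$;
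\item\label{A3} $\sum_{k\ge1}k\beta(k)<\infty$.
\end{enumerate}
Then, for every $R>0$, $e_n\to W$ in distribution in $D([-R,R]\times[0,1])$. Here $W$ is a centered Gaussian process with continuous paths and, for $t\le t'$,
\begin{multline}\label{eq:cov}
\Cov\big(W(s,t),W(s',t')\big)=t(1-t)(1-t')\,C_{1,1}(s,s')\\
+t(1-t')(t'-t)\,C_{2,1}(s,s')+tt'(1-t')\,C_{2,2}(s,s').
\end{multline}
\end{Theorem}

\begin{Remark}
This is Theorem~1.1 of \cite{DGS} with one hypothesis removed. There, the strong mixing coefficients are also required to satisfy $\sum_kk^p\alpha(k)<\infty$ for some $p>2$.
\end{Remark}

The centering in \eqref{eq:en} is usually unknown. For $n\ge2$, let $e_n'$ be obtained from \eqref{eq:en} by replacing each probability with $\binom n2^{-1}\sum_{1\le i'<j'\le n}\ind{g(X_{i'},X_{j'})\le s}$.

\begin{Theorem}\label{thm:emp}
Under \ref{A1}--\ref{A3}, for every $R>0$, $e_n'\to W'$ in distribution in $D([-R,R]\times[0,1])$. Here $W'$ is a centered Gaussian process with continuous paths and
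\begin{equation}\label{eq:cov2}
\Cov\big(W'(s,t),W'(s',t')\big)=\sum_{p,q=1}^2C_{p,q}(s,s')\int_0^1w_p(t,u)\,w_q(t',u)\,du,
\end{equation}
where
\[
w_1(t,u)=(1-t)\ind{u\le t}-2t(1-t)(1-u),\qquad
w_2(t,u)=t\,\ind{u>t}-2t(1-t)u.
\]
\end{Theorem}

\begin{Remark}
This is Theorem~1.3 of \cite{DGS}, except that the covariance (1.15) printed in the June 2020 version has to be replaced by \eqref{eq:cov2}. For symmetric $g$, all the $C_{p,q}$ coincide and $w_1+w_2=(1-2t)(\ind{u\le t}-t)$. For $t\le t'$, \eqref{eq:cov2} then equals
\[
(1-2t)(1-2t')\,t(1-t')\,C_{1,1}(s,s'),
\]
a form familiar for independent data (see \cite[Chapter~2]{CH97}). In particular $W'(s,1/2)=0$, whereas the printed formula gives it the variance $C_{1,1}(s,s)/4$. The latter is $1/48$ for independent uniform data on $[0,1]$, $g(x,y)=x+y$ and $s=1$.
\end{Remark}

\subsection{Application}

The limit theorems for test statistics in \cite[Corollaries~1.5 and~1.6]{DGS} also hold without the $\alpha$-mixing assumption.

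\begin{Corollary}\label{cor}
Assume \ref{A1}--\ref{A3}. For every $R>0$ and every finite Borel measure $\mu$ on $\R$,
\begin{align*}
\sup_{0\le t\le1}\sup_{|s|\le R}|e_n(s,t)|&\to\sup_{0\le t\le1}\sup_{|s|\le R}|W(s,t)|,\\
\sup_{0\le t\le1}\int_\R e_n(s,t)^2\,d\mu(s)&\to\sup_{0\le t\le1}\int_\R W(s,t)^2\,d\mu(s)
\end{align*}
in distribution. The same holds for $e_n'$ and $W'$.
\end{Corollary}

\section{Proof}

The argument has five steps.
\begin{enumerate}
\item We replace sums by integrals and apply Hoeffding's decomposition. The linear part becomes a fixed continuous function of a partial sum process $B_n$.
\item We prove the moment bound.
\item We identify the finite dimensional limits of $B_n$.
\item We show that $B_n$ is tight.
\item We show that the degenerate part tends to zero uniformly.
\end{enumerate}

Replacing $g$ by $(g+R)/(2R)$ and $M$ by $2RM$, we may assume that $(s,t)$ ranges over $[0,1]^2$. The letter $K$ denotes constants depending only on $M$ and $\sum_kk\beta(k)$. We write $|A|$ for Lebesgue measure, $\|\cdot\|_p$ for the norm of $L^p(\PP)$ and $\|\cdot\|_\infty$ for the supremum of the absolute value of a function. A function is called \emph{centered} if its integral in any one variable against the law of $X_1$ vanishes, for all values of the other variables.

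\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection{Hoeffding's decomposition}

Let $\theta_s=\E F_{1,s}(X_1)=\E F_{2,s}(X_1)$ and define the centered functions
\[
h_{q,s}=F_{q,s}-\theta_s\quad(q=1,2),\qquad
h_{3,s}(x,y)=\ind{g(x,y)\le s}+\theta_s-F_{1,s}(x)-F_{2,s}(y).
\]
All three are bounded by $2$. By \ref{A1} and \ref{A2}, $F_{q,s}(x)$ and $\theta_s$ are non-decreasing and $M$-Lipschitz in $s$. Hence
\begin{equation}\label{eq:reg}
\|h_{q,s}-h_{q,s'}\|_\infty\le M|s-s'|\quad(q=1,2),\qquad
s\mapsto h_{3,s}(x,y)+2Ms\ \text{ is non-decreasing}.
\end{equation}

For $u\in[0,1]$ put $X(u)=X_{\lceil nu\rceil}$. For Borel sets $A\subset[0,1]^2$ and $q=1,2$, define
\begin{align*}
U_n(s,A)&=\sqrt n\iint_A\big(\ind{g(X(u),X(v))\le s}-\theta_s\big)\,du\,dv,\\
R_n(s,A)&=\sqrt n\iint_Ah_{3,s}(X(u),X(v))\,du\,dv,\\
B_{n,q}(s,t)&=\sqrt n\int_0^th_{q,s}(X(u))\,du.
\end{align*}
The process $B_n=(B_{n,1},B_{n,2})$ has continuous paths. Let $A_t=(0,t]\times(t,1]$. For $t<t'$,
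\begin{equation}\label{eq:strips}
A_t\setminus A_{t'}=(0,t]\times(t,t'],\qquad A_{t'}\setminus A_t=(t,t']\times(t',1],
\end{equation}
and these two rectangles have total area at most $t'-t$.

Now $U_n(s,A_{[nt]/n})$ is exactly \eqref{eq:en} with each probability replaced by $\theta_s$. By Proposition~\ref{prop:tv}, this replacement changes the term $(i,j)$ by at most $2\beta(j-i)$, and at most $d$ terms have $j-i=d$. Together with \eqref{eq:strips}, this gives
\begin{equation}\label{eq:approx}
|e_n(s,t)-U_n(s,A_t)|\le 2n^{-3/2}\sum_{d\ge1}d\beta(d)+n^{-1/2}\le Kn^{-1/2}.
\end{equation}
The integrand of $U_n$ is $h_{1,s}(X(u))+h_{2,s}(X(v))+h_{3,s}(X(u),X(v))$. Therefore
\begin{equation}\label{eq:hoeff}
U_n(s,A_t)=\Phi(B_n)(s,t)+R_n(s,A_t),
\end{equation}
where $\Phi$ is the bounded linear map from $C([0,1]^2,\R^2)$ to $C([0,1]^2)$ given by
\[
\Phi(b)(s,t)=(1-t)\,b_1(s,t)+t\,\big(b_2(s,1)-b_2(s,t)\big).
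\]

\subsubsection{A moment bound}

\begin{Lemma}\label{lem:four}
If $H\colon\R^4\to\R$ is measurable, bounded and centered, and $I,J\subset[0,1]$ are intervals, then
\[
\int_{I\times J^3}\big|\E H(X(u_1),\dots,X(u_4))\big|\,du\le K\|H\|_\infty\frac{|I|\,|J|}{n^2}.
\]
\end{Lemma}

\begin{proof}
Let $v_1\le\dots\le v_4$ be the points $u_1,\dots,u_4$ in increasing order. The index of $X(v_1)$ is at least $[n(v_2-v_1)]$ below the other three. Replacing $X(v_1)$ by an independent copy makes the expectation zero, because $H$ is centered. By Proposition~\ref{prop:tv}, the integrand is thus at most $2\|H\|_\infty\beta([n(v_2-v_1)])$. The same argument applies to $X(v_4)$, so the integrand is at most
\[
2\|H\|_\infty\,\psi(v_2-v_1,v_4-v_3),\qquad\text{where }\psi(x,y)=\beta\big([n\max(|x|,|y|)]\big).
\]
In turn, $\psi(v_2-v_1,v_4-v_3)$ is at most the sum of $\psi(u_a-u_1,u_c-u_b)$ over the three partitions $\{1,a\},\{b,c\}$ of $\{1,2,3,4\}$ into pairs. In each term, integrate first over $(u_a,u_c)\in\R^2$, which gives
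\[
\iint_{\R^2}\psi=\frac4{n^2}\sum_{k\ge0}(2k+1)\beta(k)\le\frac K{n^2},
\]
and then over $(u_1,u_b)\in I\times J$.
\end{proof}

We use the lemma twice. For a bounded centered $f\colon\R\to\R$, the choice $H(x)=f(x_1)f(x_2)f(x_3)f(x_4)$, $J=I$ gives
\begin{equation}\label{eq:L4}
\Big\|\sqrt n\int_If(X(u))\,du\Big\|_4\le K\|f\|_\infty|I|^{1/2}.
\end{equation}
The choice $H(x)=h_{3,s}(x_1,x_2)h_{3,s}(x_3,x_4)$, $J=[0,1]$, with $x_1$ and $x_2$ exchanged if necessary, gives
\begin{equation}\label{eq:L2}
\|R_n(s,A)\|_2\le K\big(|I|/n\big)^{1/2}
\qquad\text{if }A\subset I\times[0,1]\text{ or }A\subset[0,1]\times I.
\end{equation}

\subsubsection{Convergence of the finite dimensional distributions of the linear part}

\begin{Proposition}\label{prop:fidi}
The finite dimensional distributions of $B_n$ converge to those of a centered Gaussian process $B=(B_1,B_2)$ with
\begin{equation}\label{eq:covB}
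\Cov\big(B_p(s,t),B_q(s',t')\big)=\min(t,t')\,C_{p,q}(s,s').
\end{equation}
\end{Proposition}

\begin{proof}
Consider a finite linear combination $\sum_ja_jB_{n,q_j}(s_j,\tau_j)$. Choose $0=t_0<\dots<t_d=1$ containing all the $\tau_j$, and put $f_r=\sum_{j:\tau_j\ge t_r}a_jh_{q_j,s_j}$. The combination equals $\sum_{r=1}^d\sqrt n\int_{t_{r-1}}^{t_r}f_r(X(u))\,du$, which is within $O(n^{-1/6})$ of $\sum_{r=1}^dS_{n,r}$, where
\[
S_{n,r}=n^{-1/2}\sum_{nt_{r-1}+n^{1/3}<i\le nt_r}f_r(X_i).
\]
By stationarity and Theorem~\ref{thm:clt}, $S_{n,r}\to\mathcal N(0,(t_r-t_{r-1})\sigma^2(f_r))$. The blocks of indices are more than $n^{1/3}$ apart. So, by Proposition~\ref{prop:tv}, the characteristic function of $\sum_rS_{n,r}$ differs from the product of those of the $S_{n,r}$ by at most $2d\beta([n^{1/3}])\to0$. The limit is therefore centered normal with variance
\[
\sum_r(t_r-t_{r-1})\,\sigma^2(f_r)=\sum_{j,k}a_ja_k\min(\tau_j,\tau_k)\,C_{q_j,q_k}(s_j,s_k),
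\]
and the Cram\'er--Wold device applies.
\end{proof}

\subsubsection{Convergence of the linear part}

\begin{Proposition}\label{prop:lin}
The process $B$ has a continuous version, and $B_n\to B$ in distribution in $C([0,1]^2,\R^2)$.
\end{Proposition}

\begin{proof}
By Proposition~\ref{prop:fidi}, it suffices to show that each sequence $(B_{n,q})_n$ is tight. For $x=(s,t)$ and $y=(s',t')$, let $\rho(x,y)=\max(|s-s'|,|t-t'|^{1/2})$. By \eqref{eq:reg} and \eqref{eq:L4},
\[
\|B_{n,q}(x)-B_{n,q}(y)\|_4\le K\rho(x,y).
\]
Let $G_m=(2^{-m}\Z\times4^{-m}\Z)\cap[0,1]^2$, and let $\Delta_m$ be the maximum of $|B_{n,q}(x)-B_{n,q}(y)|$ over the pairs $x,y\in G_m$ with $\rho(x,y)\le2^{1-m}$. There are at most $K8^m$ such pairs. Bounding $\Delta_m^4$ by a sum of fourth powers gives
\[
\|\Delta_m\|_4\le K8^{m/4}2^{-m}=K2^{-m/4}.
\]
Let $x_m\in G_m$ be obtained by rounding both coordinates of $x$ down. Then $x_m\to x$ and $\rho(x_{m-1},x_m)\le2^{1-m}$. Moreover, $\rho(x,y)\le2^{-m}$ implies $\rho(x_m,y_m)\le2^{-m}$. By continuity of the paths,
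\begin{equation}\label{eq:modulus}
\Big\|\sup_{\rho(x,y)\le2^{-m}}|B_{n,q}(x)-B_{n,q}(y)|\Big\|_4
\le2\sum_{\ell\ge m}\|\Delta_\ell\|_4\le K2^{-m/4}.
\end{equation}
Since $B_{n,q}(0,0)=0$, tightness follows from the Arzel\`a--Ascoli theorem.
\end{proof}

\subsubsection{Negligibility of the degenerate part}

\begin{Proposition}\label{prop:deg}
We have $\E\sup_{s,t}R_n(s,A_t)^2\le Kn^{-1/7}$.
\end{Proposition}

\begin{proof}
Let $N\ge1$ be an integer. Fix $s$ and put $Z_k=R_n(s,A_{k/N})$, so that $Z_0=0$. By \eqref{eq:L2} and \eqref{eq:strips}, $\|Z_k\|_2\le Kn^{-1/2}$ and $\|Z_k-Z_{k-1}\|_2\le K(nN)^{-1/2}$. Telescoping and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:tele}
\E\max_{k\le N}Z_k^2\le\sum_{k=1}^N\E|Z_k^2-Z_{k-1}^2|
\le\sum_{k=1}^N\|Z_k-Z_{k-1}\|_2\,\|Z_k+Z_{k-1}\|_2\le\frac{K\sqrt N}n.
\end{equation}
By \eqref{eq:reg}, $s\mapsto R_n(s,A)+2M\sqrt n\,s$ is non-decreasing for every $A$. Comparing $s$ with the two neighbouring multiples of $1/N$, we get
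\begin{equation}\label{eq:grid}
\sup_s|R_n(s,A)|\le\max_{0\le j\le N}|R_n(j/N,A)|+\frac{2M\sqrt n}N.
\end{equation}
By \eqref{eq:strips}, rounding $t$ down to a multiple of $1/N$ changes $R_n(s,A_t)$ by at most $2\sqrt n/N$. Summing \eqref{eq:tele} over the $N+1$ values $s=j/N$ therefore yields
\[
\E\sup_{s,t}R_n(s,A_t)^2\le K\Big(\frac{N^{3/2}}n+\frac n{N^2}\Big).
\]
Take $N=\lceil n^{4/7}\rceil$.
\end{proof}

Combining \eqref{eq:approx}, \eqref{eq:hoeff} and Proposition~\ref{prop:deg}, we obtain
\begin{equation}\label{eq:final}
\E\|e_n-\Phi(B_n)\|_\infty^2\le Kn^{-1/7}.
\end{equation}
By Proposition~\ref{prop:lin}, $\Phi(B_n)$ converges in distribution in $C([0,1]^2)$ to the continuous centered Gaussian process $W=\Phi(B)$. The Skorohod distance is at most the uniform distance, so $e_n\to W$ in distribution in $D([0,1]^2)$. Finally, by \eqref{eq:covB}, the increments of $B$ over $(0,t]$, $(t,t']$ and $(t',1]$ are independent, and they contribute the first, second and third terms of \eqref{eq:cov} respectively. Theorem~\ref{thm:main} is proved. \qed

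\subsection{Proof of Theorem~\ref{thm:emp}}

Let $T=\{(u,v)\in[0,1]^2:u<v\}$ and $k=[nt]$. By definition,
\[
e_n'(s,t)=U_n(s,A_{k/n})-\frac{k(n-k)}{\binom n2}\cdot\frac1{n^{3/2}}\sum_{1\le i<j\le n}\big(\ind{g(X_i,X_j)\le s}-\theta_s\big).
\]
The normalized sum on the right is within $n^{-1/2}$ of $U_n(s,T)$, since the $n$ diagonal squares of side $1/n$ have total area $1/n$. Also $k(n-k)/\binom n2=2t(1-t)+O(1/n)$ and $|U_n|\le\sqrt n$. Hence
\[
\big|e_n'(s,t)-U_n(s,A_t)+2t(1-t)\,U_n(s,T)\big|\le Kn^{-1/2}.
\]
Hoeffding's decomposition on $T$ reads
\[
U_n(s,T)=\int_0^1\big(B_{n,1}(s,u)+B_{n,2}(s,1)-B_{n,2}(s,u)\big)\,du+R_n(s,T).
\]
By \eqref{eq:L2} and \eqref{eq:grid} with $N=\lceil n^{2/3}\rceil$, we have $\E\sup_sR_n(s,T)^2\le K(N/n+n/N^2)\le Kn^{-1/3}$. Thus \eqref{eq:final} holds for $e_n'$, with $\Phi$ replaced by the bounded linear map
\[
\Psi(b)(s,t)=\Phi(b)(s,t)-2t(1-t)\int_0^1\big(b_1(s,u)+b_2(s,1)-b_2(s,u)\big)\,du.
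\]
As before, $e_n'\to W'=\Psi(B)$. Integration by parts expresses the limit as the sum of Wiener integrals $W'(s,t)=\sum_{q=1}^2\int_0^1w_q(t,u)\,B_q(s,du)$, so \eqref{eq:cov2} follows from \eqref{eq:covB}. \qed

\subsection{Proof of Corollary~\ref{cor}}

Skorohod convergence to a continuous function is uniform. The continuous mapping theorem therefore gives the first assertion, and the second with $\int_\R$ replaced by $\int_{[-R,R]}$.

By \eqref{eq:final} and \eqref{eq:modulus} with $m=0$, we have $\E\sup_te_n(0,t)^2\le K$. Replacing $g$ by $g-s$ does not change $M$, so $\E\sup_te_n(s,t)^2\le K$ for all $s\in\R$ and all $n$. By Fatou's lemma, $W$ satisfies the same bound. Restricting the integral to $[-R,R]$ thus changes either side of the second assertion by at most $K\mu(\R\setminus[-R,R])$ in $L^1$, uniformly in $n$. Let $R\to\infty$ and apply \cite[Theorem~4.2]{Billingsley}. The proof for $e_n'$ is the same. \qed

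\appendix
\section{Facts on mixing sequences}

The total variation of a signed measure on a product space can be computed along finite partitions into rectangles. The definition of $\beta$ therefore gives the following standard inequality; see \cite[Lemma~1]{Yoshihara}. It is trivial for $k=0$.

\begin{Proposition}\label{prop:tv}
Let $\xi$ be a finite vector of variables $X_i$ with $i\le\ell$, and let $\eta$ be a finite vector of variables $X_j$ with $j\ge\ell+k$. For every bounded measurable real or complex function $H$,
\[
\Big|\E H(\xi,\eta)-\iint H\,d\PP_\xi\,d\PP_\eta\Big|\le2\|H\|_\infty\,\beta(k).
\]
\end{Proposition}

The next result is due to Ibragimov \cite{Ibragimov}; see \cite[Theorem~18.5.4]{IL}, where it is proved under the weaker condition $\sum_k\alpha(k)<\infty$.

\begin{Theorem}\label{thm:clt}
Assume that $\sum_k\beta(k)<\infty$, and let $f\colon\R\to\R$ be measurable, bounded and centered. Then $\sigma^2(f)=\sum_{k\in\Z}\Cov(f(X_0),f(X_k))$ converges absolutely, and $n^{-1/2}\sum_{i=1}^nf(X_i)\to\mathcal N(0,\sigma^2(f))$ in distribution.
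\end{Theorem}

When $\sigma^2(f)=0$ the limit is the constant $0$, since the variance of the normalized sum tends to $\sigma^2(f)$.

\end{document}
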